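# Searchlight Scheduling in Environments with Holes Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a lower bound on the time that stationary searchlights of angular speed at most $\omega$ need to clear a polygonal environment with holes. We construct environments with $n$ vertices, and searchlights at prescribed vertices, which can be cleared but require time $2^{\Omega(n)}/\omega$. The bound holds for every schedule, centralized or distributed, sequential or parallel. One additional searchlight reduces the time for the same environments to $\mathcal O(n/\omega)$. The construction also shows that it is PSPACE-complete to decide whether given searchlights can clear a polygon with holes, with coordinates written in binary. To our knowledge, even NP-hardness was open. Finally, on instances that can be cleared, the minimum time is NP-hard to approximate within a factor $2^{cn}$ for some $c>0$. In all these results the number of holes grows with $n$.

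## 1. Introduction

Suppose that several agents stand at fixed points of a polygonal environment. Each carries a *searchlight*, a ray that it can slew (rotate) with angular speed at most $\omega$. A target moves continuously and arbitrarily fast, and is detected when a ray touches it. The *Minimum Time Searchlight Scheduling Problem* is to

> Find the shortest time in which the given searchlights can be slewed so that no target escapes detection.

Searchlight scheduling is due to Sugihara, Suzuki and Yamashita [6]. They showed that agents on the boundary of a simple polygon can clear it whenever they see all of it. The number of searchlights needed in the presence of holes is studied in [10]. Obermeyer, Ganguli and Bullo [3] introduced the time to clear as a performance measure and gave two distributed algorithms for simple polygons. With $N$ agents and $r$ reflex vertices, their Distributed One Way Sweep Strategy (DOWSS) takes time at most $\frac{2\pi}{\omega}\frac{1-r^N}{1-r}$. Their Parallel Tree Sweep Strategy (PTSS) takes linear time, but prescribes where the agents stand. For environments with holes they propose adding one agent per hole. One may ask how fast such an environment can be cleared when the given agents suffice and none are added.

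The same authors later reduced the search for a schedule to a finite graph [4], leaving open whether deciding the existence of a schedule is NP-hard or in NP. For a three-dimensional variant, minimizing the time [9] and deciding existence [7] are NP-hard. The work closest to ours is by Viglietta [8], who proved that clearing a *prescribed part* of a polygon with holes is strongly PSPACE-complete. His reduction depends on nooks that no agent sees, which act as permanent sources of contamination. As he points out, these cannot be used when the whole environment must be cleared, and he leaves that case open.

The main contribution of this paper is a family of environments with holes that can be cleared, but only in time $2^{\Omega(n)}/\omega$. Hence no extension of DOWSS or PTSS to holes that keeps the given agents in place can have subexponential worst-case time, whatever communication or parallelism it uses. We know of no earlier superpolynomial lower bound for clearing a whole polygon. The construction also proves PSPACE-completeness of the decision problem and exponential hardness of approximating the minimum time.

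We borrow from [8] the idea that a searchlight with two useful positions can act as an edge in the constraint logic of Hearn and Demaine [2]. What is new is a way to enforce the constraints when every point is visible. A single agent, the *master*, sees nearly everything. Every successful schedule must move its ray along the bottom of a stack of holes, and meanwhile the other agents must keep all gaps in the stack sealed.

Section 2 collects definitions and tools. Section 3 describes a combinatorial model of the stack, and Section 4 realizes it geometrically. The lower bounds follow in Section 5.

## 2. Preliminaries

### 2.1. Notation

An *environment* $\mathcal E$ is a closed simple polygon minus the interiors of $h$ polygonal holes, which are disjoint from one another and from the outer boundary. It has $n$ vertices in total. A point $p$ *sees* $q$ if $[p,q]\subset\mathcal E$, and $\mathcal V(p)$ is the closed set of points that $p$ sees. Open intervals are written $]a,b[$.

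An *instance* $(\mathcal E,P)$ consists of an environment and $N$ agent positions. A *schedule* gives each agent a continuous direction $\theta^{[i]}:[0,t^*]\to\mathbb S^1$. The agent's *ray* is the set of points that it sees in this direction, including its own position. Points on rays are *illuminated*.

**Definition 2.1 (search schedule).** A *target* is a continuous map $[0,t^*]\to\mathcal E$. A *search schedule* is a schedule under which every target is illuminated at some time. The *time to clear*, $T(\mathcal E,P)$, is the infimum of $t^*$ over search schedules with angular speeds at most $\omega$. It is $\infty$ if there are none.

### 2.2. Problem description and assumptions

We seek instances for which $T$ is finite but large. All our instances satisfy the following *standing assumptions*.

(i) The environment is a triangle with polygonal holes, and all coordinates are rational.

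*Comments:* Allowing holes is our only departure from the assumptions of [3].

(ii) The agents together see the whole environment.

*Comments:* This excludes the nooks used in [8].

(iii) Each agent stands at its own vertex of $\mathcal E$.

*Comments:* Without holes, (ii) and (iii) would guarantee a search schedule [6].

We use three known results.

* **Janiszewski's theorem** [5, Section 1.1]. Let $F_1,F_2$ be closed subsets of the sphere with connected intersection. Two points separated by neither $F_1$ nor $F_2$ are not separated by $F_1\cup F_2$.
* **Connectivity of solutions** [1]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be turned into the other by changing one variable at a time while keeping the formula satisfied.
* **Membership** [8, Lemma 3], based on [4]. Deciding whether an instance has a search schedule is in PSPACE.

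### 2.3. Barriers

Our schedules push a curve across the environment, passing parts of it from one agent to another much as in the one way sweep of [6].

**Definition 2.2 (barrier).** A *barrier* is an oriented simple curve that joins two points of the outer boundary and consists of illuminated segments and arcs through the interiors of holes. It is *safe* if every target not yet detected is on its right.

An undetected target never lies on a barrier, so a safe barrier stays safe when it is deformed continuously through barriers.

**Lemma 2.3 (Handover).** *Suppose that two barriers agree, except that a segment $\sigma$ of one agent's ray is replaced by a segment $\tau$ of another agent's ray lying to its right, with the adjoining arcs adjusted. Let $R$ be the part of $\mathcal E$ strictly between the barriers.*

(i) *(Retreat.) If the barrier through $\tau$ is safe, so is the one through $\sigma$.*

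(ii) *(Advance.) Let the barrier through $\sigma$ be safe. Suppose that one of the two agents is needed for no other segment of the barriers, sees all of $R$, and passes over all of $R$ by slewing in one sense through an angle $\phi<\pi$. After it slews through $\phi$ and back, with all other agents still, the barrier through $\tau$ is safe.*

*Proof.* Part (i) is immediate. For (ii), let $R_s$ consist of the points of $R$ at angle greater than $s$ from the moving agent's initial direction. When this agent is at angle $s$, the boundary of $R_s$ relative to $\mathcal E$ lies on its ray and on the other agent's segment. Thus an undetected target belongs to the current set $R_s$ either throughout the maneuver or never. Since $R_\phi$ is empty, it never does, so it is outside $R$ at the start and at the end. It therefore starts to the right of both barriers. It cannot cross the stationary one, so it also ends to the right of both. ∎

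## 3. Door Systems

In this section we describe the stack without reference to geometry. Its gaps are called doors, and each agent other than the master chooses between two of them.

**Definition 3.1 (door system).** A *door system* has doors $1,\dots,m$ and two further doors $A,B$, both of which count as $0$ in formulas and inequalities. Each *guard* has a side, *left* or *right*, a *lower door* $u$, and an *upper door* $v>u$. It *covers* $u$ in its lower position and $v$ in its upper position. Some right guards with $v<m$ are *double*, and cover both $v$ and $v+1$ in the upper position. The *guards of* a door are those able to cover it. We require the following.

* **(D1)** Two guards of the same side have different lower doors and different upper doors. Door $A$ has a single guard, a left one. Door $B$ has a single guard, a right one.
* **(D2)** If guards of the same side have doors $u,v$ and $u',v'$ with $u<u'<v<v'$, then $v=u'+1$.
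* **(D3)** Each door $k\ge1$ either is the upper door of a left guard, or has a single guard, a left one. This left guard is the door's *owner*. The owners of $A$ and $B$ are their guards.
* **(D4)** If a double guard has upper door $v$, the only other guard of $v$ is its owner, and likewise for $v+1$.

By (D1) there are at most $2m$ guards. A choice of positions is a *legal configuration* if it covers all of $1,\dots,m$. A *run* is a sequence of legal configurations, each obtained from the preceding one by moving one guard, such that the first covers $A$ and the last covers $B$.

We will use runs to simulate the following process.

**Definition 3.2 (walk).** Let $\varphi$ be a 3-CNF formula and let $\lambda,\mu$ be literals of different variables. A *walk* is a sequence of satisfying assignments, changing one variable at a time, with $\lambda$ true in the first and $\mu$ true in the last.

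We delete clauses containing complementary literals, and repeat literals so that every clause has exactly three. We also assume that every literal occurs in a clause or equals $\lambda$ or $\mu$. A missing literal $\kappa$ can be supplied by the clauses $(\kappa\vee z)$, $(z\vee\neg z')$, $(z'\vee\neg z)$, where $z,z'$ are new variables that may be kept true.

Following the usual encoding in constraint logic [2], form a graph $G$ as follows. It has nodes $A$ and $B$, regarded as occurrences of $\lambda$ and $\mu$, and one node for each clause. For each literal, take a rooted binary tree whose leaves are its occurrences. The internal nodes of these trees are called *splitters*. For each variable, join the roots of its two trees by a *variable edge*. Every splitter then has two child edges and one parent edge, which may be a variable edge.

Order the nodes other than $A,B$ arbitrarily. Let $w_j$ be one plus the number of edges leaving the set formed by $A$, $B$ and the first $j-1$ nodes.

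**Lemma 3.3 (Formulas as Door Systems).** *One can construct in polynomial time a door system with $m=\mathcal O(\sum_j w_j)$, and a guard $g_z$ for each variable $z$, such that*

(i) *a walk with $L$ steps yields a run with at most $2mL$ moves;*

(ii) *a run yields a walk in which each $z$ changes at most as often as $g_z$ moves.*

*Proof.* We create doors from bottom to top. A door *opens* a guard by becoming its lower door and *closes* it by becoming its upper door. Guards that are open but not yet closed are kept on two stacks, one per side. Initially $A$ opens a left guard and $B$ a right guard. After that we use the operations in Table 3.1.

**Table 3.1.** Operations for building a door system.

| Operation | Doors added, from bottom to top |
|---|---|
| SHIFT | One door, which closes the top guard of one stack and opens a guard on the other. |
| SWAP | Four doors. The first two each close the top right guard, and open left guards $g$ and $g'$, respectively. The third closes $g$, the fourth closes $g'$, and each of these two opens a right guard. |
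| CREATE | Two doors, each opening a right guard. The first also opens a left guard, which the second closes. |
| CLAUSE | Two doors. The first closes the top guard of each stack and opens a left guard. The second closes that guard and the next right guard. |
| SPLIT | Two doors. The first closes the top guard of each stack, and the right one is declared double. The second closes the next left guard. |

The first door of CLAUSE represents a clause node, and the doors of SPLIT represent a splitter. Every other door in the table has exactly two guards and is called a *relay*. Relays link guards into *chains*, which will represent the edges of $G$. The guards on the stacks are the loose ends of chains.

Place the stacks top to top and view them as a list with a cursor. SHIFT moves the cursor, SWAP exchanges two neighboring entries, and CREATE inserts the two ends of a new chain. To process the $j$th node, create a chain for each incident edge that does not yet have one. Bring the three required ends to the cursor with $\mathcal O(w_j)$ operations. Then apply CLAUSE or SPLIT, in the latter case using the parent edge for the double guard.

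Conditions (D1) and (D4) hold by construction. The only guard closed while not on top of its stack is $g$ in SWAP, and it is closed one door after $g'$ is opened. This gives (D2).

To obtain (D3), take each door $k\ge1$ that closes no left guard. Insert a new door immediately below it, and join the two by a new left guard. No insertion is made below the third door of SWAP or the second door of SPLIT, so the other conditions persist. Each new guard must cover its new door in every legal configuration, and can be ignored from now on.

Say that an edge *points to* one of its end nodes if the guard at that end of its chain covers that node's door or doors. The relays then force every guard of the chain into its position nearer that node. So in a legal configuration an edge points to at most one end. An edge can be reversed, with all relays covered throughout, by moving its guards one by one, starting at the end being given up. The doors of a node are covered exactly when the following holds:

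* for a clause, some edge points to it;
* for a splitter, either its parent edge or both its child edges point to it.

(i) Represent a satisfying assignment by pointing each variable edge toward the true literal, the tree of that literal toward its leaves, and the tree of the false literal toward its root. This is legal. It covers $A$ if $\lambda$ is true and $B$ if $\mu$ is true.

To simulate a step that makes $\kappa$ false, reverse the tree of $\kappa$ from the leaves to the root, then the variable edge, and then the other tree from the root to the leaves. The splitter conditions hold throughout. Every clause containing $\kappa$ has a true literal of another variable, so the clause conditions hold as well. Each guard moves at most once.

(ii) Let $g_z$ be any guard in the chain of the variable edge of $z$. Declare true the literal on whose side $g_z$ is positioned. If an edge points to an occurrence of $\kappa$, the splitter conditions, applied up the tree, show that the variable edge points toward $\kappa$. Thus $\kappa$ is true. Every legal configuration therefore gives a satisfying assignment, and a run gives a walk once repetitions are deleted. ∎

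## 4. Shelf Environments

In this section we turn any door system into an instance whose search schedules correspond to runs.

### 4.1. Construction

Informally, the environment contains a stack of holes, called shelves, that widen rapidly with height. Door $k$ is the gap above shelf $k$. Shelves $A$ and $B$ sit side by side below shelf $1$. A guard hangs at the height of its lower door, under the overhang above its upper door. Two small holes, its cage, restrict its view to these doors. The master looks up from far below.

Put
$$M=20m,\qquad a_k=M^{2k+1},\qquad b_k=M^{2k+2},\qquad \epsilon=\frac1{8b_{m+1}}.$$
We work in the half-strip $S=[-a_{m+1},b_{m+1}]\times\,]-\infty,m+1]$. The master's ray comes vertically from $y=-\infty$ at an abscissa $\xi$ that it controls.

The actual instance is the image of this picture under the projective map
$$(x,y)\mapsto\frac{(x,1)}{m+2-y}.$$
The image of $S$, together with the origin, is a triangle, and the master stands at the origin. The map preserves segments and sends vertical half-lines to rays from the origin. Search schedules in the two pictures therefore correspond. Angles and times always refer to the actual instance.

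**Guard positions.** For $1\le k\le m$, let $\eta_k=1/2$ if $k$ is the upper door of a double guard, and $\eta_k=1-\epsilon$ otherwise. Define the *apex* $c_k=(b_k,k+\eta_k)$ and the *corner* $l_k=(-a_k,k)$. Also put $c_A=(-2,1-\epsilon)$ and $c_B=(2,1-\epsilon)$.

A guard with doors $u<v$ stands at $(x_g,u+\frac12)$, where
$$x_g=\begin{cases}-a_v-(v-u-\tfrac12)(a_v+b_v)/\eta_v&\text{for a left guard,}\\[2pt] b_v+2(v-u)(a_{v+1}+b_v)&\text{for a right guard.}\end{cases}$$
Thus a left guard is collinear with $l_v$ and $c_v$, and a double guard is collinear with $c_v$ and $l_{v+1}$. Moreover,
$$\frac{b_v}2<-x_g\le \frac{a_{v+1}}5\quad\text{(left)},\qquad 2a_{v+1}<x_g\le \frac{b_{v+1}}5\quad\text{(right)}.\tag{4.1}$$

The guard's *column* is $]-a_{v+1},-a_v[\,\times\,]u,v+1[$ on the left, and $]b_v,b_{v+1}[\,\times\,]u,v+1[$ on the right. Its *box* is the closed axis-parallel square of side $1/2$ centered at the guard, which lies in the column. By (D1), different columns have disjoint ranges of abscissae.

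**Shelves.** Shelf $k$ has base $[-a_k,b_k]\times\{k\}$. Shelves $A$ and $B$ have bases $[-a_0,-2]\times\{0\}$ and $[2,b_0]\times\{0\}$. Each shelf extends vertically from its base up to the line through its owner and its apex. It is a triangle if the door is the owner's upper door, and a trapezoid otherwise. No shelf meets a column. We treat the top wall of $S$ as the base of shelf $m+1$.

**Sectors.** Let $k$ be the lower or upper door of a guard. The half-line from the guard through $c_k$ reaches height $k+1$ at a point $e$. We record where $e$ lies.

* If the apex has height $k+1-\epsilon$, the abscissae of $e$ and $c_k$ differ by less than $1$. Indeed, the half-line rises by more than $1/4$ over a horizontal distance less than $2b_{m+1}$ before reaching $c_k$.
* If $\eta_k=1/2$, then $e=l_{k+1}$ for the double guard, and $e$ has abscissa $a_k+2b_k<3b_k$ for the owner. By (D4) there are no other guards.

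The guard's *sector* at $k$ is the triangle spanned by the guard, $e$, and a second point $f$ at height $k+1$. At the lower door, $f=(-a_u,u+1)$ for a left guard and $f=(b_u+1,u+1)$ for a right guard. At the upper door, $f$ lies on the guard's *diagonal*, the half-line of direction $(-1,1)$ for a left guard and $(1,1)$ for a right guard.

For a double guard, the half-line through $c_v$ continues from $l_{v+1}$ to height $v+2$. We call this additional segment the *needle*. It ends at abscissa $-3a_{v+1}-2b_v>-4a_{v+1}$.

**Cages.** Take the guard as origin, and reflect in the vertical axis if it is a right guard. Let $\alpha,\beta,\gamma$ be the slopes of the directions to $c_u$, to the point $f$ of the lower sector, and to $c_v$. The coordinates above give $0<\alpha<\beta<\gamma<1$. The *cage* consists of two holes inside the box:

* the *cup*, a quadrilateral with consecutive vertices $(0,0)$, $(-\frac14,\frac14)$, $(0,-\frac14)$, $(\frac14,\frac\alpha4)$;
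* the *bar*, $\{\frac18\le x\le\frac14,\ \beta x\le y\le\gamma x\}$.

The cup blocks all directions outside the range from slope $\alpha$ to the diagonal. The bar blocks the directions strictly between the two sectors.

Removing the interiors of all shelves, cups and bars from $S$ gives the *shelf environment*. It has $n,h,N=\mathcal O(m)$. Its coordinates have $\mathcal O(m\log M)$ bits and are computable in polynomial time.

**Lemma 4.1 (Visibility).** *Consider a guard with doors $u<v$.*

(i) *Its lower sector lies in $\{u<y\le u+1\}$. Its upper sector lies in the union of its column and the rectangle $Q_v=[-a_{v+1},b_{v+1}]\times[v,v+1]$. Its needle, if any, lies in $Q_{v+1}$.*

(ii) *Each sector, with its needle if any, misses all other boxes. It meets only shelves immediately below or above a door covered in that position, and only on their boundaries.*

(iii) *The guard sees its sectors and needle, and nothing else outside its box.*

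*Furthermore, the instance satisfies the standing assumptions.*

*Proof.* The claims in (i) about the lower sector and needle follow from their endpoints. The upper sector lies on or above the line through the guard and $c_v$. Below height $v$ it therefore has $x<-a_v$ for a left guard and $x>b_v$ for a right guard. Together with (4.1) and the location of $e$, this gives (i).

Between heights $k$ and $k+1$ there is at most one box on each side, and it lies outside $Q_k$. A lower sector passes its apex by less than $1$. So (i) gives the claim about boxes.

The shelf below a door lies on or below the line through its apex and any guard with a sector there. For the owner this is the definition. For another left guard, the shelf is a triangle and the line passes above its base. For a right guard other than the owner, the line is at least as high as the apex over the whole shelf. A needle stays to the left of the shelf whose corner it touches. With (i), this proves (ii).

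The segment $[e,f]$ lies in the relative interior of the next shelf's base, except when $e=l_{v+1}$. So rays in a sector stop at that base, apart from the one continuing as the needle. All other rays are stopped by the cage. This proves (iii).

Finally, a point hidden from the master lies vertically above a hole. If the nearest such hole is a shelf, the point is in its owner's sector. If it is a cup or bar, the guard of that cage sees the point, because the bar extends horizontally as far as the cup does. ∎

### 4.2. From runs to search schedules

The master will cross $S$ once from left to right. When its ray ends on the base of shelf $j$, the barrier follows that ray and then climbs the stack through doors $j,\dots,m$.

The *seal* of a guard at door $k$ is the segment $[c_k,e]$. At the second door of a double guard, the seal is the needle instead, so one ray lights both seals. The master also has two seals at each door, namely the vertical segments from the two ends of the shelf's top side to the next base. An agent *holds* a door when its seal is the one used in the barrier.

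**Lemma 4.2 (Passing Doors and Cages).** *Each of the following can be done in time $\mathcal O(1/\omega)$, leading from a safe barrier to a safe barrier:*

(i) *handing a door between two of its guards, when both seals are lit;*

(ii) *handing a door between the master and the owner, when both seals are lit;*

(iii) *moving the master's ray past a cage whose guard holds no door.*

*In* (i), *a double guard that holds both $v$ and $v+1$ gives up $v+1$ first.*

*Proof.* Retreats need no argument. For advances we check the hypothesis of Lemma 2.3(ii).

(i) Suppose first that both seals start at $c_k$, with $\sigma$ to the left of $\tau$. Then $R$ is the triangle between them and the next base.

If $\sigma$ belongs to a right guard, $R$ lies in that guard's sector. Indeed, in a lower sector $f$ has abscissa $b_k+1$, and then $\eta_k=1-\epsilon$. In an upper sector $f$ has abscissa greater than $3b_k$. In both cases $f$ is beyond the end of $\tau$.

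If $\sigma$ belongs to a left guard, it leans to the right, so $\tau$ also belongs to a left guard. The sector of the latter reaches left at least to abscissa $-a_k$, and so contains $R$.

Otherwise $\sigma$ is a needle and $\tau$ is the owner's seal. Then $R$ is the triangle bounded by the needle, the owner's ray, which runs along the top of the shelf, and the next base. The needle ends to the right of $-4a_k>-b_k/2$, so $R$ lies in the owner's sector by (4.1).

In each case $R$ lies in a sector whose bounding ray carries the moving guard's seal. By the rule for double guards, that guard holds no other door.

(ii) Consider a door other than $B$. The master's seal at the left end of the shelf, the owner's ray and the next base bound a triangle inside the owner's sector. The same is true of the master's seal at the apex. Door $B$ is symmetric.

(iii) Consider a left cage, and let its guard aim along the diagonal. When the master reaches the left tip of the cup, retreat from the part of its ray above the tip to the diagonal. The barrier now passes through the cup, and the master moves along the cup's underside to the right tip. There its ray continues up the right side of the bar to the base overhead. The guard sees the whole region between this ray and the diagonal, within an angle less than $\pi$. So we can advance to the master's ray.

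For a right cage, first advance from the master's ray to the diagonal, then move under the cup, and finally retreat to the master's ray. ∎

**Theorem 4.3 (Runs Give Search Schedules).** *If the door system has a run with $L$ moves, then the shelf environment, or any invertible affine image of it, can be cleared in time $\mathcal O((m+L)/\omega)$.*

*Proof.* Initially the guards light the seals prescribed by the first configuration. The master aims along the left wall, which is a safe barrier. Between the events below, the master moves right and the barrier deforms continuously.

*Entry.* For $k=m,\dots,1$, do the following. If a left guard has upper door $k$, the master passes its cage. That guard is free, since only doors above $k$ are being held. At $\xi=-a_k$, the master hands door $k$ to its owner, which is either this free guard or the door's only guard. If the first configuration puts the owner elsewhere, the owner hands the door to a guard that covers it in that configuration, and returns to its prescribed position.

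The first configuration covers $A$. The master hands $A$ to its owner at $\xi=-a_0$, takes it back at $\xi=-2$, and stops at $\xi=0$.

*Run.* Carry out the moves in order. Every door held by the guard about to move is covered by another guard, since the next configuration is legal. Hand these doors over, and then slew the guard to its other seal.

*Exit.* The last configuration covers $B$, so the master passes shelf $B$ as it passed $A$. For $k=1,\dots,m$, do the following. Hand door $k$ to its owner, unless the owner already holds it. The owner is available because doors below $k$ are no longer held. If $k$ is the upper door of a double guard, first do the same for door $k+1$, whose owner has its lower door below $k$ by (D4). The master takes over door $k$ at $\xi=b_k$. If a right guard has upper door $k$, it now holds no door, and the master passes its cage.

At the end the right wall is a safe barrier, so no undetected target remains. There are $\mathcal O(m+L)$ slewing actions, each through at most $2\pi$. This count is unaffected by an affine map. ∎

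### 4.3. From search schedules to runs

We now consider arbitrary schedules. Say that a door is *attended* at some instant if a guard's direction lies in the closed sector of a position covering that door. Put
$$q_-=(-a_0-1,-1),\qquad q_+=(b_0+1,-1).$$
Only the master sees points of $[q_-,q_+]$. The next lemma says that an unattended door lets a target go around the master's ray.

**Lemma 4.4 (Escape Through a Door).** *Let $-a_0-1<\xi<b_0+1$. The points $q_-$ and $q_+$ are joined by an unilluminated curve in $\mathcal E$ if*

(i) *some door $k\ge1$ is unattended, or*

(ii) *$\xi=-3$ and $A$ is unattended, or $\xi=3$ and $B$ is unattended.*

*Proof.* (i) Call a guard *high* if it attends a door above $k$. Let $F_2$ consist of the complement of the interior of $S$, the shelves above $k$, and the boxes and rays of high guards. Let $F_1$ consist of the master's ray, the remaining shelves, and the boxes and rays of all other guards. We claim that these closed sets are disjoint.

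A guard attending no door has its ray inside its box, which meets none of the other objects listed. Everything else in $F_1$ lies in the interior of $S$ and below height $k+1$. By Lemma 4.1, a common point of $F_1$ and $F_2$ must therefore lie in the column of a high guard $g$, with doors $u<v$ and $v>k$. This column misses all shelves, all other boxes and the master's ray. So the point lies on the ray of a guard $g'$, with doors $u'<v'$, that attends only doors below $k$.

If $g'$ aims into its upper sector, its ray, including any needle, has abscissae in $[-a_k,b_k]$ and misses the column. If it aims into its lower sector, its ray runs between heights $u'$ and $u'+1$, from its own column to just past the apex. To meet the column of $g$, it must belong to the same side and satisfy $u\le u'$ and $v\le v'$. By (D1),
$$u<u'<k<v<v',$$
which contradicts (D2). This proves the claim.

The set $F_2$ misses $[q_-,q_+]$. The set $F_1$ misses the curve that goes horizontally from $q_-$ to the left wall, follows $\partial S$ over the top, and returns horizontally to $q_+$. On the sphere, the closures of $F_1$ and $F_2$ meet only at infinity. By Janiszewski's theorem, some curve joins $q_-$ to $q_+$ outside $F_1\cup F_2$. It lies in $\mathcal E$ and is unilluminated.

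(ii) Let $F_1$ be the master's ray together with the shelf on which it ends, and put all the other objects in $F_2$. These sets are disjoint by Lemma 4.1, and the same argument applies. ∎

**Theorem 4.5 (Search Schedules Give Runs).** *Every search schedule for the shelf environment yields a run in which each guard moves at most as many times as its searchlight passes from one of its sectors to the other.*

*Proof.* The sets of times at which $q_-$ and $q_+$ are illuminated are disjoint and compact. Call an open time interval a *crossing* if it has one endpoint in each set and contains no point of either. There are finitely many crossings.

Suppose that each crossing contains an instant at which an unilluminated curve joins $q_-$ to $q_+$. The illuminated points form a closed subset of space-time, so this curve stays unilluminated for a short interval. A target can then start at whichever of $q_\pm$ is not illuminated first, and move to the other point once in each crossing. It is never detected, a contradiction.

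Hence there is a crossing during which no such curve ever exists. Throughout it the master's ray meets $[q_-,q_+]$, so $\xi$ travels continuously from one end of that segment to the other. Choose a closed subinterval $J$ with $\xi=-3$ at one end and $\xi=3$ at the other. By Lemma 4.4, doors $1,\dots,m$ are attended throughout $J$, and $A$ and $B$ are attended at its respective ends.

Assign each guard a position at every time in $J$. While it aims into a sector, use the position of that sector. Otherwise keep its position constant, except for one switch strictly inside each passage between sectors. A guard that never enters a sector gets an arbitrary position. The directions of the two sectors form disjoint closed arcs, so there are finitely many passages, and all switching times can be chosen distinct. Every attended door is covered. Read from the end of $J$ at which $\xi=-3$, the resulting configurations form the required run. ∎

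## 5. Lower Bounds

### 5.1. Time to clear

To force a long schedule we use a counter that doubles in the manner of the Chinese rings puzzle. Formulas with exponentially long solution paths appear in [1]. We need one whose clauses are local, so that the environment has linear size.

**Theorem 5.1 (Time to Clear an Environment with Holes).** *For every $K\ge1$ there is an instance satisfying the standing assumptions, with $n,h,N=\mathcal O(K)$, such that*
$$\frac{\pi}{\omega}\,2^{K-2}\le T(\mathcal E,P)<\infty.$$
*With one more agent at a suitable vertex, the same environment can be cleared in time $\mathcal O(n/\omega)$.*

*Proof.* Take variables $z_{i,j}$ for $1\le i\le K$ and $1\le j\le4$, with clauses $(z_{i,j}\vee\neg z_{i,j+1})$ for $j\le3$. An assignment satisfying these is determined by the digits $d_i\in\{0,\dots,4\}$, where $d_i$ counts the true variables $z_{i,j}$. For $i<K$ add the clauses
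$$(z_{i,1}\vee\neg z_{i+1,1}),\qquad(\neg z_{i,2}\vee z_{i,3}\vee z_{i+1,4}),\qquad(\neg z_{i,4}\vee\neg z_{i+1,1}).\tag{5.1}$$
They say that $d_i=0,2,4$ forces $d_{i+1}=0,4,0$, respectively. Put $\lambda=\neg z_{1,1}$ and $\mu=z_{1,4}$. A walk changes one digit by one at each step and takes $d_1$ from $0$ to $4$.

A walk exists. By downward induction on $i$, the digits $(d_i,\dots,d_K)$ can be taken from $(0,0,\dots,0)$ to $(4,0,\dots,0)$ while respecting the clauses among them. Raise $d_i$ to $1$, apply the induction to the later digits, raise $d_i$ to $3$, undo the changes to the later digits, and raise $d_i$ to $4$.

Conversely, every passage of $d_i$ between $0$ and $4$ visits $2$, and so contains two passages of $d_{i+1}$. Thus $z_{K,1}$ changes at least $2^{K-1}$ times in every walk.

Assign each splitter and clause to the least index $i$ that it involves, and order the nodes by this index. Each index has boundedly many nodes, and edges join only equal or consecutive indices, with $A$ and $B$ attached at index $1$. Hence $w_j=\mathcal O(1)$, and Lemma 3.3 gives $m=\mathcal O(K)$.

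Form the shelf environment, and let $g$ be the guard associated with $z_{K,1}$. Apply a rational affine map that makes the angle subtended by the bar at $g$ a right angle. The cup still subtends more than $\pi$. Each passage of $g$ between its sectors therefore takes time at least $\pi/(2\omega)$. By Theorem 4.5 and Lemma 3.3(ii), every search schedule contains at least $2^{K-1}$ such passages. Finiteness of $T$ follows from Lemma 3.3(i) and Theorem 4.3.

Finally, place an extra agent at the upper left vertex of shelf $A$. By aiming along the top of the shelf it lights the owner's seal, and it sees both triangles of Lemma 4.2(ii). It can thus replace the owner while the master passes $A$. The schedule of Theorem 4.3 may then start from a legal configuration covering $B$ and omit the run. This takes time $\mathcal O(m/\omega)=\mathcal O(n/\omega)$. ∎

### 5.2. Computing schedules

The same construction limits the processing that any scheduling algorithm can get by with.

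**Theorem 5.2 (Complexity of Searchlight Scheduling).** *For polygons with holes and rational coordinates written in binary, deciding whether a search schedule exists is PSPACE-complete. This remains true under the standing assumptions.*

*Proof.* Membership was recalled in Section 2.2. For hardness, take a 3-CNF formula and two satisfying assignments. Add new variables $\lambda$ and $\mu$, with two-literal clauses saying that $\lambda$ forces the first assignment and $\mu$ forces the second. A walk exists exactly when the two assignments are connected. By Lemma 3.3 and Theorems 4.3 and 4.5, this holds exactly when the corresponding shelf environment has a search schedule. The construction takes polynomial time. ∎

**Theorem 5.3 (Approximating the Time to Clear).** *There is a constant $c>0$ such that approximating $T(\mathcal E,P)$ within a factor $2^{cn}$ is NP-hard for polygons with holes and binary coordinates. This holds even under the standing assumptions and the promise that $T$ is finite.*

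*Proof.* Let $\psi$ be a 3-CNF formula with $s$ clauses, and let $z_0$ be a new variable. Replace each clause $(\kappa_1\vee\kappa_2\vee\kappa_3)$ by
$$(\kappa_1\vee\kappa_2\vee z')\wedge(\neg z'\vee\kappa_3\vee\neg z_0),$$
with a new $z'$ for each clause. Adjoin the counter of Theorem 5.1 with $K=s^2$, and add the literal $z_0$ to the first and third clauses of (5.1) for $i=1$. Processing the nodes that come from $\psi$ first gives $m=\mathcal O(s^2+K)=\mathcal O(K)$. Apply the affine map as before.

A walk always exists, with $z_0$ false and every $z'$ true. If $\psi$ is unsatisfiable, $z_0$ must remain false, so $T\ge\pi2^{K-2}/\omega$.

If $\psi$ is satisfiable, fix a solution of the replacement clauses with $z_0$ true. Hold $d_2=4$ and $d_i=0$ for $i>2$, and raise $d_1$ from $0$ to $4$. This walk has four steps, so $T=\mathcal O(K/\omega)$. Since $n=\mathcal O(K)$, the ratio between the two cases is $2^{\Omega(n)}$. ∎

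## 6. Conclusions

We have shown that searchlights at given vertices of a polygon with holes may need time $2^{\Omega(n)}/\omega$ to clear it, and that deciding whether they can do so at all is PSPACE-complete. Some change to the agents, such as the additional ones proposed in [3], is therefore unavoidable if a fast algorithm is to extend to all clearable instances with holes. In the environments of Theorem 5.1, a single additional agent makes the difference between exponential and linear time.

The construction uses linearly many holes, exponentially large coordinates, and exact collinearities between agents and vertices. It does not establish strong PSPACE-hardness, and it gives no bound for a fixed number of holes or for agents in general position. In particular, it does not decide whether the DOWSS bound is tight for simple polygons. It would also be interesting to know whether, with holes, the time to clear can reach $r^{\Omega(N)}$, the form of that bound.
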